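# A Five-Sixths Law for Bellman–Fano Lower Bounds in Kernel Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bellman–Fano method of Xu (2026) proves regret lower bounds by comparing the information capacity of a prior with its ghost entropy. The resulting bound matches the minimax regret under calibration and growth conditions. We determine what the method guarantees for kernel bandits without those conditions. Let $F$ be the larger of $\sqrt T$ and the best bound that it certifies with the model index. For every continuous kernel with $k(x,x)\le1$ on a compact metric space, the minimax regret is $O(F^{6/5}\log^3T)$.

The exponent $6/5$ cannot be lowered. For every $1/7\le\alpha\le1/4$, we construct one fixed kernel whose minimax regret is $\widetilde\Theta(T^{1-\alpha})$ at infinitely many horizons, while the best certificate is $\widetilde\Theta(T^{5(1-\alpha)/6})$. The certificate is optimized over all priors and all indices that determine an optimal action. In dimension $d$, the same construction has regret $\widetilde\Theta(d\sqrt T)$ and best certificate $\widetilde\Theta(\sqrt{dT})$.

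## 1 Introduction

In many fixed experiments, Fano's inequality gives the minimax rate once the prior is localized correctly. Examples include density estimation (Yang and Barron, 1999) and Gaussian mean estimation under convex constraints (Neykov, 2023). Chen et al. (2024) extend the method to interactive problems by comparing the real history with a ghost history. Xu (2026) makes this comparison uniform over algorithms and pairs it with a Bellman upper program. The two sides form an information-complexity sandwich under additional conditions. That work leaves open how large the gap can be when the prior is chosen optimally.

Kernel bandits are a natural test, since the parameter set is a ball, rewards are linear, and the noise is Gaussian. The strongest general lower bound that we know is $\widetilde\Omega(\sqrt{T\gamma_T})$, due to Ma and Scarlett (2026), where $\gamma_T$ is the maximal information gain. It is sharp up to logarithms for the usual kernels in fixed dimension. For arbitrary kernels, it is guaranteed to reach only the $3/4$ power of the minimax regret. The Euclidean ball of dimension $\sqrt T$ is an extreme case.

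Bellman–Fano is sharp on that ball (Xu, 2026, Appendix G), so one might expect it to be sharp for every kernel. We show that, for regret above $\sqrt T$, it always reaches the $5/6$ power and sometimes reaches no further.

The positive result turns the estimation error of an elimination policy into a prior. If the error is too large for the policy to make progress, a rescaled copy of it satisfies the Bellman–Fano condition.

The negative result modifies the hub–cloud geometry of Xu (2026) and combines two effects. First, information capacity does not record the regret paid for information. Costly informative actions are familiar from Lattimore and Szepesvári (2017), Hao et al. (2020), and Brukhim et al. (2025). Second, the rewarding cloud stays hidden only if the other clouds contain random decoys, because norms are cheaper to test than directions are to learn (Maiti et al., 2026). The capacity then counts information about the decoys. The main difficulty is to show that no prior avoids both effects.

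### 1.1 Main contributions

1. An unconditional sandwich bounds the minimax regret of every kernel by the $6/5$ power of its best certificate.
2. A fixed-kernel separation attains this exponent. It covers the model index, the action index, and every index between them.
3. For every minimax exponent in $(1/2,6/7]$, the two results determine the smallest possible exponent of the best certificate.

### 1.2 Organization

Section 2 defines the certificates. Section 3 gives the sandwich, and Section 4 gives the separation and the remaining questions. The appendices contain the proofs.

## 2 Kernel bandits and Bellman–Fano certificates

### 2.1 Sequential model

We identify actions with their canonical features. A continuous kernel with $k(x,x)\le1$ on a compact metric space then becomes a compact subset $\mathcal A$ of the unit ball $\mathbb B$ of a separable Hilbert space. Conversely, every such set carries the kernel $\langle x,x'\rangle$.

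In round $t$, the learner chooses $X_t\in\mathcal A$ and observes $\langle\theta,X_t\rangle$ plus independent $N(0,1)$ noise. The history after $t$ rounds is $H_t$. Define
$$
\ell_\theta(x)=\max_{x'\in\mathcal A}\langle\theta,x'-x\rangle,
\qquad
\mathfrak R_T=\inf_{\mathsf{Alg}}\sup_{\theta\in\mathbb B}\mathbb E_\theta\sum_{t=1}^T\ell_\theta(X_t).
$$
The loss is positively homogeneous in $\theta$. It is affine in $x$, so the average loss of a trajectory equals the loss of its average action.

Throughout, $T\ge3$, $L=\log T$, and
$$
\gamma_T=\max_{x_1,\dots,x_T\in\mathcal A}\tfrac12\log\det\Big(I+\sum_tx_t\otimes x_t\Big),
\qquad \Gamma=\max\{1,\gamma_T\}.
$$
The symbols $\lesssim$ and $\asymp$ hide universal constants, and tildes also hide powers of $L$. We write $\|x\|_V^2=\langle x,Vx\rangle$. All selections are taken to be measurable.

### 2.2 Information capacity and ghost entropy

Fix a prior $\mu$ on $\mathbb B$ and an index $Y=\chi(\theta)$ with law $\mu_\chi$. The conditional index loss is
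$$
\ell^\chi(y,h,x)=\mathbb E_\mu[\ell_\theta(x)\mid Y=y,\ H_{t-1}=h].
$$
A ghost history $H'_T$ is generated by running the algorithm on an independent parameter $\theta'\sim\mu$. The information capacity and the ghost entropy at radius $r$ are
$$
\mathcal C=\sup_{\mathsf{Alg}}I(Y;H_T),
\qquad
\mathcal E=-\log\sup_{\mathsf{Alg}}\mathbb P\Big\{\frac1T\sum_{t=1}^T\ell^\chi(Y,H'_{t-1},X'_t)\le r\Big\}.
$$
These are the exact values of the two lower Bellman recursions of Xu (2026). A compressed state or a supersolution cannot improve them.

Following Definition A.1 of that paper, call $(\mu,\chi,r)$ *admissible* if
$$
\mathcal C+\log2\le\mathcal E/2. \tag{1}
$$
By its Theorem 5.2, admissibility implies that every algorithm has Bayes regret at least $Tr/2$ under $\mu$.

**Definition 2.1 (Best certificates).** An index is *action-determining* if some measurable function $x^\star(Y)$ is an optimal action almost surely. Let $\mathsf F_T$ be the supremum of $Tr/2$ over admissible triples with an action-determining index. Let $\mathsf F_T^{\rm mod}$ be the same supremum with $Y=\theta$. Empty suprema are zero.

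Some restriction on the index is necessary. A constant index has $\mathcal C=0$, and its ghost experiment is the real experiment. Verifying (1) is then itself a direct lower bound on the Bayes regret of every algorithm.

## 3 Upper bounds from the absence of hard priors

Problems with very few actions may have no admissible prior. We therefore put
$$
F=\max\{\mathsf F_T^{\rm mod},\sqrt T\}.
$$

**Theorem 3.1 (Unconditional sandwich).** For every compact $\mathcal A\subseteq\mathbb B$ and every $T\ge3$,
$$
\mathsf F_T^{\rm mod}\le\mathsf F_T\le\mathfrak R_T\lesssim L^3\min\Big\{F^{6/5},\ \frac{F^2}{\sqrt T}\Big\}.
$$

*Proof.* See Appendix A.4.

The proof uses two families of priors. The first consists of the hard functions of Ma and Scarlett (2026), rescaled to satisfy (1).

**Lemma 3.2 (Certificates bound the information gain).** We have $T\Gamma\lesssim L^2F^2$.

*Proof.* See Appendix A.2.

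The second family consists of Gaussian perturbations of a fixed truth. Their variance may be larger at worse actions, as it is for the error of a policy that samples those actions less often.

**Proposition 3.3 (Large estimation noise gives a hard prior).** Let $\theta\in\mathbb B$, $0<\delta\le1$, and $0<\rho\le\delta/64$. Let $\zeta$ be a centered Gaussian vector of finite rank satisfying
$$
\operatorname{Var}\langle\zeta,x\rangle\le\rho\,(\delta+\ell_\theta(x))\quad(x\in\mathcal A),
\qquad \mathbb E\|\zeta\|^2\le\rho^2T.
$$
Suppose that, with probability at least $1/4$, some $x\in\mathcal A$ has $\langle\zeta,x\rangle>\delta+\ell_\theta(x)$. Then
$$
\mathsf F_T^{\rm mod}\ge\frac{T\delta}{80}\min\Big\{1,\frac{\sqrt{\delta/T}}{\rho}\Big\}.
$$

*Proof.* See Appendix A.3.

These two statements explain the exponent. With regret budget $B$, a policy achieves $\rho\asymp\Gamma/B$ at every accuracy $\delta\ge B/T$. If it fails to improve its estimates, Proposition 3.3 gives a certificate of order $\min\{B,B^{5/2}/(T\Gamma)\}$. By Lemma 3.2, this is impossible once $B^{5/2}$ exceeds $F^3$ by a logarithmic factor.

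## 4 Lower bounds: a fixed-kernel separation

For $0<\alpha<1/2$, define
$$
\phi(\alpha)=
\begin{cases}
3/4-\alpha/2,&1/4\le\alpha<1/2,\\
5(1-\alpha)/6,&1/7\le\alpha\le1/4,\\
1-2\alpha,&0<\alpha\le1/7.
\end{cases}
$$
In every case $\phi(\alpha)<1-\alpha$.

**Theorem 4.1 (Fixed-kernel separation: Bellman–Fano versus minimax).** For every $0<\alpha<1/2$, there are a compact set $\mathcal A\subseteq\mathbb B$ and horizons $T_n\to\infty$ such that, at each $T=T_n$,
$$
\frac{T^{1-\alpha}}{32L}\le\mathfrak R_T\lesssim LT^{1-\alpha},
\qquad
\mathsf F_T\lesssim L^3T^{\phi(\alpha)}.
$$
If $\alpha\ge1/7$, both $\mathsf F_T$ and $\mathsf F_T^{\rm mod}$ are $\widetilde\Theta(T^{\phi(\alpha)})$, and the upper bound of Theorem 3.1 is attained up to logarithms.

*Proof.* See Appendix B.5.

### 4.1 The hub–cloud–probe construction

**One stage.** For a horizon $T$ that is sufficiently large in terms of $\alpha$, put $\Delta=T^{-\alpha}$, $a=\sqrt\Delta$, $\sigma=1/L$, and
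$$
J=\max\Big\{2,\Big\lfloor\min\big\{\Delta^{4/3}T^{1/3},\tfrac1{8\Delta}\big\}\Big\rfloor\Big\},
\quad
m=\big\lceil100\Delta\sqrt{T/J}\,\big\rceil,
\quad
N=\lceil e^{m/200}\rceil.
$$
The dimension $m$ grows as a positive power of $T$.

Let $\mathsf g=N(0,I_m/m)$. Choose points $z_1,\dots,z_N\in\mathbb R^m$ with $1/2\le\|z_i\|\le2$ such that
$$
\Big|\frac1N\#\{i:Q(z_i)>0\}-\mathsf g(Q>0)\Big|\le N^{-1/3} \tag{2}
$$
for every polynomial $Q$ of degree at most two. Write $\bar z_i=z_i/\|z_i\|$. Also choose a multiset $\mathcal V$ of at most $(2m)^4$ vectors in $\{\pm m^{-1/2}\}^m$ whose signs are uniform and four-wise independent. Appendix B.1 verifies that both choices are possible.

Let $U=\mathbb Re_0\oplus(\mathbb R^m)^J$, and let $\iota_j$ embed $\mathbb R^m$ as the $j$th block. The base set $\mathcal B\subset U$ consists of zero and the following vectors with their negatives:

- the hub $e_0$;
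- the points $e_0+a\,\iota_j\bar z_i$, $i\le N$, which form cloud $j$;
- the probes $\iota_jv$, where $v\in\mathcal V$ or $v$ is a coordinate vector.

**Gluing.** Take $T_1$ large and $\log T_{n+1}\ge3T_n$. A subscript $n$ refers to the stage with horizon $T_n$. On $\bigoplus_nU_n$, let $D$ multiply $U_n$ by $\sigma_n/T_n$, and set
$$
\mathcal A=\Big(\bigcup_n\sigma_n\mathcal B_n\Big)+D\mathbb B.
$$
This is a compact symmetric subset of $\mathbb B$. The small ellipsoid $D\mathbb B$ makes the optimal action determine the direction of $\theta$.

For the rest of the section, fix $T=T_n$, drop the subscript, and put
$$
r_0=L^3\,\frac{\sqrt{Jm}+am}{\sqrt T}.
$$

### 4.2 Minimax regret and certificates

The hard instance places a codeword in one cloud and Gaussian decoys in the others. Gaussian log-likelihoods are quadratic even under adaptive sampling, so (2) hides the codeword from every policy.

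**Proposition 4.2 (Minimax regret).** We have $\Delta T/(32L)\le\mathfrak R_T\lesssim L\Delta T$.

*Proof.* See Appendix B.2.

The next lemma applies to every prior. A learner that ignores regret can either acquire much information or find a good action.

**Lemma 4.3 (Localization).** Fix any prior and any action-determining index. There is a $T$-round policy that outputs either an index set $\widehat{\mathcal G}$ with $\mu_\chi(\widehat{\mathcal G})\le e^{-m}$ or an action $\hat x$. With probability at least $1-3/T$, its output is correct: $Y\in\widehat{\mathcal G}$ in the first case, and $\ell_\theta(\hat x)\le r_0$ in the second.

*Proof.* See Appendix B.3.

**Proposition 4.4 (All certificates are small).** Every admissible triple with an action-determining index has $r<21r_0$.

*Proof.* See Appendix B.4.

**Remark 4.5 (The full binary-KL bound).** Xu's Theorem 5.2 also gives the finer bound $Tr[1-\psi(e^{-\mathcal E},\mathcal C)]$, where $\psi(p,c)=\sup\{q:\operatorname{kl}(q,p)\le c\}$. With the model index, this bound is at most $Tr_0$ for every prior and radius. Appendix B.4 proves this as well.

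### 4.3 Finite-dimensional consequence

The proofs also apply when there is only one stage. For $1/4\le\alpha<1/2$, this gives an action set in dimension $d\asymp T^{1/2-\alpha}$ with
$$
\mathfrak R_T=\widetilde\Theta(d\sqrt T),\qquad \mathsf F_T=\widetilde\Theta(\sqrt{dT}).
$$
The ratio $\sqrt d$ is the largest possible. Indeed, Theorem 3.1 and the standard bound $\mathfrak R_T=\widetilde O(d\sqrt T)$ give $\mathfrak R_T=\widetilde O(\sqrt d\,F)$ by taking a geometric mean.

### 4.4 Resolved and open questions

The conditional sandwich of Xu (2026, Theorem A.8) bounds $\mathfrak R_T$ by $Tr$ times a product of calibration, growth, and entropy-ratio factors. On the kernel with $\alpha=1/7$, this product is $\widetilde\Omega(T^{1/7})$ for every admissible prior and action-determining index. No choice of Bellman state, reference update, or upper algorithm removes the gap.

Two questions remain. For $\alpha<1/7$, we show only that the smallest possible certificate exponent lies between $5(1-\alpha)/6$ and $1-2\alpha$. The separation also does not cover indices that identify only an approximately optimal action.

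## 5 Conclusion

Comparing information capacity with ghost entropy determines kernel-bandit regret up to the power $6/5$, and no smaller power is valid for all kernels. The example suggests that a sharper comparison should account for the regret paid for information and discount information about decoys.

## Appendix A. Proofs of the upper bounds

We use one Gaussian fact repeatedly. Under a Gaussian prior with covariance $\Sigma$, every posterior is Gaussian with covariance at most $\Sigma$. The chain rule therefore gives, for every policy,
$$
I(\theta;H_T)\le\tfrac12\,\mathbb E\sum_t\|X_t\|_\Sigma^2. \tag{3}
$$

### A.1 Determinant-maximizing designs

Let $\mathcal A'\subseteq\mathcal A$ be nonempty and compact, and let $n\le T$. Choose $x_1,\dots,x_n\in\mathcal A'$ to maximize $\det V$, where $V=I+\sum_ix_i\otimes x_i$. Then
$$
\|x\|_{V^{-1}}^2\le2\min_i\|x_i\|_{V^{-1}}^2\le4\Gamma/n\qquad(x\in\mathcal A'). \tag{4}
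$$
To see this, put $V_i=V-x_i\otimes x_i$ and $h_i=\|x_i\|^2_{V_i^{-1}}\le1$. Replacing $x_i$ by $x$ cannot increase the determinant, so $\|x\|^2_{V^{-1}}\le\|x\|^2_{V_i^{-1}}\le h_i$. Moreover, $\|x_i\|^2_{V^{-1}}=h_i/(1+h_i)\ge h_i/2$. Finally,
$$
\sum_i\|x_i\|^2_{V^{-1}}=\operatorname{tr}(I-V^{-1})\le\log\det V\le2\Gamma.
$$

### A.2 Proof of Lemma 3.2

Take the design above with $\mathcal A'=\mathcal A$ and $n=T$, and put $s=\max_{x\in\mathcal A}\|x\|_{V^{-1}}$. Apply $\log(1+u)\le\frac u{1+u}(1+\log(1+u))$ to the eigenvalues of $V-I$. This gives
$$
2\gamma_T\le(1+\log(1+T))\,Ts^2.
$$
It therefore suffices to prove $Ts^2\lesssim LF^2/T$. Since $F^2\ge T$, we may assume $Ts^2\ge500$.

Put $\epsilon=(4+2L)^{-1/2}$ and $\theta_i=\epsilon V^{-1}x_i/s$, and draw $i$ uniformly. We have $\|\theta_i\|\le\epsilon$, and (4) gives $\langle\theta_i,x_i\rangle\ge\epsilon s/2$. For $x\in\operatorname{conv}\mathcal A$,
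$$
\frac1T\sum_i\langle\theta_i,x\rangle^2\le\frac{\epsilon^2}{Ts^2}\|x\|^2_{V^{-1}}\le\frac{\epsilon^2}T. \tag{5}
$$
At radius $r=\epsilon s/4$, ghost success requires $\langle\theta_i,\bar x\rangle\ge\epsilon s/4$, where $\bar x$ is the average ghost action. Markov's inequality and (5) give
$$
\mathcal E\ge\log(Ts^2/16)\ge2+2\log2.
$$

For any laws $P_0,\dots,P_K$, the mutual information between a uniform label $i\in\{1,\dots,K\}$ and a sample from $P_i$ is at most
$$
\frac{4(2+\log K)}K\sum_{i=1}^KD_{\rm KL}(P_0\|P_i)
$$
(Xu, 2026, proof of Lemma F.2). Take $P_0$ to be the history law at $\theta=0$. By (5), the average divergence is at most $\epsilon^2/2$, so $\mathcal C\le1$. Thus (1) holds and $F\ge T\epsilon s/8$, as required. ∎

### A.3 Proof of Proposition 3.3

Put $\epsilon=\frac1{20}\min\{1,\sqrt{\delta/T}/\rho\}$. Then $\mathbb E\|\epsilon\zeta\|^2\le1/400$, so $\|\epsilon\zeta\|\le1/2$ with probability at least $0.99$. Let $\mathcal D$ be the intersection of this event with the event in the hypothesis. It has probability at least $1/8$.

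Let $\mu$ be the law of $\epsilon(\theta+\zeta)$ given $\mathcal D$. This prior is supported on $\mathbb B$.

*Capacity.* Before conditioning, (3) and $\delta+\ell_\theta\le3$ give $I(\zeta;H_T)\le\frac32T\epsilon^2\rho$. Since $\mathcal D$ is determined by $\zeta$,
$$
I(\zeta;H_T)\ge I(\zeta;H_T\mid\mathbf 1_{\mathcal D})\ge\mathbb P(\mathcal D)\,I(\zeta;H_T\mid\mathcal D).
$$
Hence $\mathcal C\le12T\epsilon^2\rho\le0.03\,\delta/\rho$.

*Ghost entropy.* Fix an average ghost action $\bar x$. By convexity, the variance hypothesis also holds at $\bar x$. On $\mathcal D$, comparison with the action supplied by the hypothesis gives
$$
\ell_{\theta+\zeta}(\bar x)>\delta+\ell_\theta(\bar x)-\langle\zeta,\bar x\rangle.
$$
Success at radius $r=\epsilon\delta/2$ therefore requires $\langle\zeta,\bar x\rangle\ge(\delta+\ell_\theta(\bar x))/2$. Before conditioning, this has probability at most $e^{-\delta/(8\rho)}$. Thus $\mathcal E\ge\delta/(8\rho)-\log8$.

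Since $\delta/\rho\ge64$, the two estimates imply (1). The certificate is $T\epsilon\delta/4$. ∎

### A.4 Proof of Theorem 3.1

The first two inequalities follow from Section 2.2. Kernel UCB with unit ridge has expected regret $O(\sqrt{T\Gamma(\Gamma+L)})$ (Abbasi-Yadkori, 2012; Whitehouse et al., 2023). Lemma 3.2 bounds this by $O(L^2F^2/\sqrt T)$. It remains to prove the bound $O(L^3F^{6/5})$.

*The policy.* For a large universal constant $C_0$, set
$$
B=C_0LF^{6/5},\qquad\kappa=1/50,\qquad\rho=\frac{32\Gamma}{\kappa^2B}.
$$
Run phases with $\delta=1,\frac12,\frac14,\dots$ until the horizon ends. Each phase starts with an estimate $\hat\theta$, initially zero, and uses the weight $w=\delta+\ell_{\hat\theta}$.

For each level $b\in\{\delta,2\delta,4\delta,\dots,16\}$, play a determinant-maximizing design of size $\lceil B/b\rceil$ on the nonempty compact set $\{x\in\mathcal A:w(x)\le b\}$. Then replace $\hat\theta$ by the ridge estimate from this phase alone, with ridge parameter $\lambda=\delta/\rho$.

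*Regret under an invariant.* Write $\ell=\ell_\theta$ for the true loss. We will maintain
$$
\tfrac14(\delta+\ell)\le w\le4(\delta+\ell), \tag{6}
$$
which holds initially. Under (6), a level costs at most $4b\lceil B/b\rceil\lesssim B$. A completed phase has $\delta\ge B/T$. There are therefore $O(L)$ phases with $O(L)$ levels each, and the total regret is $O(L^2B)$.

*Bias and variance.* Condition on the start of a phase that satisfies (6) and will be completed. By Lemma 3.2,
$$
\lambda\ge\frac{\kappa^2B^2}{32T\Gamma}\gtrsim C_0^2F^{2/5}\ge C_0^2T^{1/5}.
$$
Thus $\lambda\ge64L$ when $C_0$ is large.

Let $G$ be the sum of $x\otimes x$ over the phase, and let $V=\lambda I+G$. Every action belongs to a level with $b\le2w(x)$. By (4) and (6),
$$
\|x\|^2_{V^{-1}}\le8\Gamma w(x)/B\le\kappa^2\rho\,(\delta+\ell(x)).
$$
The new estimate satisfies $\hat\theta-\theta=-\lambda V^{-1}\theta+\kappa\zeta$, where $\kappa\zeta\sim N(0,V^{-1}GV^{-1})$. Its bias at $x$ is at most $\sqrt\lambda\|x\|_{V^{-1}}\le\kappa(\delta+\ell(x))$ in absolute value. Also,
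$$
\operatorname{Var}\langle\zeta,x\rangle\le\rho(\delta+\ell(x)),
\qquad
\mathbb E\|\zeta\|^2\le\frac{2\Gamma}{\kappa^2\lambda}=\frac{\rho^2B}{16\delta}\le\rho^2T.
$$

*Uniform control of the noise.* If the remaining hypothesis of Proposition 3.3 held, we would have
$$
F\ge\frac1{80}\min\Big\{B,\ \frac{\kappa^2B^{5/2}}{32T\Gamma}\Big\}.
$$
By Lemma 3.2, the right side exceeds $F$ for large $C_0$. That hypothesis therefore fails. By symmetry of $\zeta$, the variable
$$
Z=\max_{x\in\mathcal A}\frac{|\langle\zeta,x\rangle|}{\delta+\ell(x)}
$$
has median at most one. Each normalized Gaussian in this maximum has variance at most $\rho/\delta$. Gaussian concentration gives $\mathbb P(Z>2)\le e^{-\lambda/2}\le T^{-32}$.

When $Z\le2$, we have $|\langle\hat\theta-\theta,x\rangle|\le3\kappa(\delta+\ell(x))$ for all $x$. The estimated and true optimal values then differ by at most $3\kappa\delta$. Consequently,
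$$
|\ell_{\hat\theta}-\ell|\le6\kappa\delta+3\kappa\ell\le\tfrac14(\delta/2+\ell).
$$
This gives (6) for the next phase. Failures contribute $O(1)$ to the expected regret. ∎

## Appendix B. Proofs of the fixed-kernel separation

Throughout this appendix, $T=T_n$ is sufficiently large in terms of $\alpha$.

### B.1 Properties of the construction

Draw the $z_i$ independently from $\mathsf g$. Chi-square tail bounds give $\mathbb P(\|z_i\|\notin[1/2,2])\le2e^{-m/4}$, so all the norm conditions hold with probability tending to one.

The sets $\{Q>0\}$ have VC dimension at most $\binom{m+2}2$. By the theorem of Vapnik and Chervonenkis (1971), the largest discrepancy in (2) is $O(m\sqrt{\log N/N})$ with probability at least $3/4$. This is below $N^{-1/3}$, so the required points exist.

For $\mathcal V$, take a field of characteristic two and size in $[m,2m)$. Evaluate every polynomial of degree at most three at $m$ distinct points, and use one bit of each value as a sign.

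Let $U_-$ be the sum of the earlier stages, so that $\dim U_-\le L$. Let $P$ be the projection onto $U_-\oplus U$, and let $d\le2Jm$ be its rank. We use four properties.

**(G1)** $P\mathcal A\subseteq\mathcal A$, and $\|x-Px\|\le1/T$ for every action. The $U$-component of an action is $\sigma(w+e/T)$ for some $w\in\mathcal B$ and $\|e\|\le1$, and all such vectors are actions. Fix one such $w$ for each action and call it the *base point*.

**(G2)** Each of the $d$ coordinate vectors of $U_-\oplus U$ has a multiple in $\mathcal A$ of length at least $\sigma$. Call these the *coordinate actions*.

**(G3)** There is a $5/T$-net $\mathcal N\subseteq P\mathcal A$ of $\mathcal A$ with $|\mathcal N|\le e^m$.

**(G4)** No action is optimal for two different unit vectors.

Properties (G1) and (G2) follow from the definitions and the growth of $T_n$.

For (G3), split the unit ball of $U_-$ into at most $(3T)^L$ cells of diameter at most $2/T$. Choose a point of $P\mathcal A$ for each pair of a cell and a base point that occurs. The logarithm of the number of pairs is at most $m/200+O(L^2)\le m$.

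For (G4), write an action as a point of the union plus $De$. If it is optimal for a unit vector $u$, then $e=Du/\|Du\|$. Since $D$ is injective, this determines $u$.

Now let $Y$ be action-determining. By (G4), there is a measurable unit vector $u(Y)$ such that, almost surely,
$$
\theta=\|\theta\|\,u(Y). \tag{7}
$$
Moreover, a point of $\mathcal N$ nearest to $x^\star(y)$ has index loss at most $5/T$ after every history. Playing one uniformly chosen point of $\mathcal N$ throughout shows that
$$
\mathcal E\le m\qquad\text{whenever }r\ge5/T. \tag{8}
$$

### B.2 Proof of Proposition 4.2

*Minimax upper bound.* Phased elimination on $K$ actions in dimension $d$, with bounded means, has expected regret $O(\sqrt{dT\log(KT)}+d^2L)$ (Lattimore and Szepesvári, 2020, Chapter 22). Apply it to $\mathcal N$. Since $dm\lesssim\Delta^2T$ and $d^2\lesssim J\Delta^2T\lesssim\Delta T$, the regret is $O(L\Delta T)$.

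*Planted and null laws.* Take
$$
\theta=\tfrac12e_0+a\sum_{j=1}^J\iota_jZ_j.
$$
Under $\mathbb P_0$, the $Z_j$ are independent with law $\mathsf g$. Under $\mathbb P_j$, the vector $Z_j$ is instead uniform on $z_1,\dots,z_N$.

Under $\mathbb P_j$, call $\theta$ *regular* if every $j'\ne j$ has $\|Z_{j'}\|\le2$ and $\max_i\langle Z_{j'},\bar z_i\rangle\le1/4$. Regularity fails with probability at most $J(2e^{-m/4}+Ne^{-m/32})\le1/8$. A regular parameter satisfies $\|\theta\|^2\le1/4+4J\Delta\le1$.

Call an action *expensive* if its base point is zero, a signed probe, or the negative of the hub or of a cloud point. For regular $\theta$, the values $\langle\theta,w\rangle$ of the base points satisfy three bounds:

- some point of cloud $j$ has value at least $1/2+\Delta/2$;
- the hub and the other clouds have values at most $1/2+\Delta/4$;
- expensive base points have values at most $1/4$.

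By (G1), every action whose base point is outside cloud $j$ loses at least $\sigma\Delta/4$. Every expensive action loses at least $\sigma/4$.

*Capping the expensive pulls.* By conditioning on the random seed, it suffices to treat deterministic policies. If the policy is about to make more than $\Delta T$ expensive pulls, divert it to $\sigma e_0$ for the remaining rounds. All laws below refer to this modified policy.

Let $\mathcal D_j$ be the event that no diversion occurs and more than $T/2$ pulls have base points in cloud $j$. These events are disjoint. Under $\mathbb P_j$, if $\theta$ is regular and $\mathcal D_j$ fails, the original policy has regret at least $\sigma\Delta T/8$.

The projection of an action onto the $J$ blocks has squared norm at most one if the action is expensive, and at most $\Delta$ otherwise. Let $I_j=I(Z_j;H_T\mid Z_{-j})$ under $\mathbb P_0$. Applying (3) conditionally on $Z_{-j}$ and summing gives
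$$
\sum_jI_j\le\frac{\Delta}{2m}\cdot2\Delta T\le10^{-4}Jm. \tag{9}
$$

*Change of measure.* Fix $j$ and put $W=(Z_{-j},H_T)$. Let $\Lambda_W$ be the density, with respect to $\mathsf g$, of the posterior of $Z_j$ given $W$ under $\mathbb P_0$. Then
$$
\frac{d\mathbb P_j}{d\mathbb P_0}(W)=\frac1N\sum_i\Lambda_W(z_i).
$$
For every $W$, the function $\log\Lambda_W$ is a polynomial of degree at most two. Apply (2) to the sets $\{\Lambda_W>s\}$ and integrate over $0<s<N^{1/6}$. This yields
$$
\frac{d\mathbb P_j}{d\mathbb P_0}(W)
\ge\int\min\{\Lambda_W,N^{1/6}\}\,d\mathsf g-N^{-1/6}
\ge\mathbb P_0\big(\Lambda_W(Z_j)\le N^{1/6}\mid W\big)-N^{-1/6}.
$$
Under $\mathbb P_0$, the variable $\log\Lambda_W(Z_j)$ has mean $I_j$, and its negative part has mean at most one. By Markov's inequality, the total variation distance between the two laws of $W$ is at most
$$
\mathbb P_0\big(\Lambda_W(Z_j)>N^{1/6}\big)+N^{-1/6}\le\frac{1200(I_j+1)}m+N^{-1/6}.
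$$
By (9), the average of these bounds is at most $0.12+o(1)\le1/8$. Hence
$$
\frac1J\sum_j\mathbb P_j(\mathcal D_j)\le\frac1J+\frac18\le\frac58.
$$
On average over $j$, the parameter is regular and $\mathcal D_j$ fails with probability at least $1/4$. Regular parameters lie in $\mathbb B$, so $\mathfrak R_T\ge\sigma\Delta T/32$. ∎

### B.3 Proof of Lemma 4.3

*Coordinate estimates.* Use at most $T/2$ rounds to play each coordinate action $\lfloor T/(2d)\rfloor$ times. This gives an unbiased estimate $\check\theta$ of $P\theta$ with independent Gaussian errors of variance at most $4dL^2/T$.

There are at most $T^3$ coordinate and probe directions. With probability at least $1-1/T$, the error in each is at most $6L^{3/2}\sqrt{d/T}$. The Euclidean error on $U_-$ is then at most $6L^2\sqrt{d/T}$.

*A version space.* Let $\nu$ be the product of $\mu_\chi$ and the uniform law on $\{0,1/T,\dots,1\}$. A pair $(y,s)$ represents the parameter $su(y)$. By (7), some pair with first coordinate $Y$ represents a parameter $\tilde\theta$ within $1/T$ of $\theta$. Call this pair the target. Write $\tilde\theta_j\in\mathbb R^m$ for the $j$th block of $\tilde\theta$.

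Put
$$
q=\lceil32L\rceil,\qquad n_1=\Big\lfloor\frac T{2q(3m+J)}\Big\rfloor,\qquad\tau=\frac3\sigma\sqrt{L/n_1}.
$$
To *measure* $v\in\mathcal V$ in block $j$, play $\sigma\iota_jv$ for $n_1$ rounds and divide the average observation by $\sigma$. The result is within $\tau$ of $\langle\tilde\theta_j,v\rangle$, except with probability at most $2T^{-2}$.

Start with the set $\mathcal S$ of all pairs. Process the blocks in order, repeating the following trial until the current block $j$ is accepted.

1. For each $v\in\mathcal V$, let $g(v)$ be a median of $\langle su(y),\iota_jv\rangle$ under $\nu$ conditioned on $\mathcal S$.
2. Draw $q$ independent uniform vectors from $\mathcal V$ and measure them.
3. If some $v$ has a measurement $\hat z$ with $|\hat z-g(v)|>\tau$, choose one such $v$. Keep only the pairs in $\mathcal S$ with $|\langle su(y),\iota_jv\rangle-\hat z|\le\tau$.
4. Otherwise, accept the block and record $g_j=g$.

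If $\nu(\mathcal S)\le2^{-3m}$ at any point, stop and output the projection of $\mathcal S$ onto the index space. Its mass is at most $(T+1)2^{-3m}\le e^{-m}$.

The pairs kept in step 3 lie strictly on one side of a median, so that step at least halves $\nu(\mathcal S)$. There are therefore at most $3m+J$ trials, using at most $T/2$ rounds. All measurements are accurate with probability at least $1-1/T$. In that case the target is never removed, and a set output is correct.

*Accepted blocks.* Suppose that, at the start of a trial, $|g(v)-\langle\tilde\theta_j,v\rangle|>2\tau$ for more than $1/16$ of $\mathcal V$. The trial misses all these vectors with probability at most $e^{-q/16}\le T^{-2}$. An accurate measurement of any one of them triggers step 3. Thus, outside a further event of probability $1/T$, each recorded $g_j$ is within $2\tau$ of $\langle\tilde\theta_j,\cdot\rangle$ on at least $15/16$ of $\mathcal V$.

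If all blocks are accepted, choose vectors $\hat\theta_j$ with this same property, or arbitrary vectors if none exist. On the events above, $h=\hat\theta_j-\tilde\theta_j$ satisfies $|\langle h,v\rangle|\le4\tau$ on at least $7/8$ of $\mathcal V$.

Four-wise independence gives $\mathbb E\langle h,v\rangle^2=\|h\|^2/m$ and $\mathbb E\langle h,v\rangle^4\le3\|h\|^4/m^2$. By the Paley–Zygmund inequality, $|\langle h,v\rangle|\ge\|h\|/(2\sqrt m)$ on at least $3/16$ of $\mathcal V$. Since $7/8+3/16>1$, we obtain $\|h\|\le8\tau\sqrt m$.

*The action output.* Estimate the reward of each point of $\mathcal N$ from its $U_-$-component and its base point. Use $\hat\theta_j$ for terms of the form $\pm\sigma a\iota_j\bar z_i$, and use $\check\theta$ for all other terms. The error is at most a constant times
$$
L^2\sqrt{d/T}+\sigma a\tau\sqrt m
\ \lesssim\ L^2\sqrt{d/T}+aL\sqrt{m(m+J)/T}
\ \lesssim\ r_0/L.
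$$
The point with the largest estimate therefore has loss at most $r_0$. The total failure probability is at most $3/T$. ∎

### B.4 Proofs of Proposition 4.4 and Remark 4.5

We first treat the model index, where Lemma 4.3 applies directly.

*Proof of Remark 4.5.* The claim is immediate for $r\le r_0$. For $r\ge2$, we have $\mathcal E=0$ and the bound vanishes.

For the remaining radii, replace an action output $\hat x$ by the set $\{\theta:\ell_\theta(\hat x)\le r\}$. Its prior mass is at most $e^{-\mathcal E}$, because a ghost policy can play $\hat x$ throughout. By (8), a set output obeys the same mass bound. The resulting set contains $\theta$ with probability at least $1-3/T$. Data processing gives $\psi(e^{-\mathcal E},\mathcal C)\ge1-3/T$, so the bound is at most $3r\le Tr_0$. ∎

A general action-determining index need not reveal $\|\theta\|$. A ghost history can then change the index loss through the posterior of this scale. The next lemma controls that effect. Define
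$$
S_0(y)=\inf\{s:\mu(\|\theta\|\le s\mid Y=y)\ge1/T\}.
$$
Note that $\mathbb P(\|\theta\|<S_0(Y))\le1/T$.

**Lemma B.1 (Index loss on a ghost history).** Fix $y$, write $u=u(y)$, and let $S\ge S_0(y)$. Generate a ghost history from a fixed $\theta'$ and deterministic actions $x_1,\dots,x_T$. Put $G_t=\sum_{i\le t}x_i\otimes x_i$. With probability at least $1-2/T$, for every $t<T$ satisfying $\|\theta'\|_{G_t}\le2S\|u\|_{G_t}$ and every action $x$,
$$
\ell^\chi(y,H'_t,x)\le5S\ell_u(x)+\ell_u(x)\min\Big\{1,\frac{6\sqrt L}{\|u\|_{G_t}}\Big\}+\frac2T.
$$

*Proof.* By (7), the index loss is $\bar s\,\ell_u(x)$, where $\bar s\le1$ is the posterior mean of the scale. We may assume $g=\|u\|_{G_t}>0$.

The likelihood of a scale $s$ is proportional to $\exp\{-(sg-W_t)^2/2\}$, where
$$
W_t=\langle\theta',G_tu\rangle/g+\xi_t
$$
and $\xi_t$ is standard normal. Any $s$ with $sg>Sg+2|W_t|+2\sqrt L$ has likelihood at most $T^{-2}$ times that of every scale in $[0,S]$. That interval has conditional prior mass at least $1/T$. These large scales therefore have posterior mass at most $1/T$, and
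$$
\bar s\le S+\frac{2|W_t|+2\sqrt L}g+\frac1T.
$$
With probability at least $1-2/T$, all $|\xi_t|$ are at most $2\sqrt L$. The hypothesis on $t$ then gives $|W_t|\le2Sg+2\sqrt L$. Hence $\bar s\le5S+6\sqrt L/g+1/T$. Combine this with $\bar s\le1$ and $\ell_u\le2$. ∎

*Proof of Proposition 4.4.* Suppose that an admissible triple has $r\ge21r_0$. Write $|\theta|_{\mathcal A}=\max_{x\in\mathcal A}\langle\theta,x\rangle$. This is a norm, and $\ell_\theta\le2|\theta|_{\mathcal A}$. Choose a quantile $\beta$ with
$$
\mu(|\theta|_{\mathcal A}\le\beta)\ge1/8,\qquad\mu(|\theta|_{\mathcal A}\ge\beta)\ge7/8.
$$
We first show that $\mathcal E<9$.

*Case 1: $\beta\le2r_0$.* Let the ghost policy cycle through the coordinate actions, and let $G$ be the Gram operator of one cycle. For $t\ge d$,
$$
\frac t{2d}G\preceq G_t\preceq\frac{2t}dG.
$$
The parameters $\theta$ and $\theta'$ are independent and identically distributed. With probability at least $1/128$, both have $\mathcal A$-norm at most $2r_0$ and $\|\theta'\|_G\le\|\theta\|_G$. If also $\|\theta\|\ge S_0(Y)$, Lemma B.1 applies with $S=\|\theta\|$ at every $t\ge d$.

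Its first term is at most $20r_0$. For the second, (G1) and (G2) give
$$
\ell_u(x)\le2\|Pu\|+2/T,\qquad\|u\|_{G_t}\ge\sigma\|Pu\|\sqrt{t/(2d)}.
$$
The average index loss, including the first $d$ rounds, is therefore at most
$$
20r_0+O\big(L^{3/2}\sqrt{d/T}\big)\le r.
$$
Thus $e^{-\mathcal E}\ge1/128-3/T$, and $\mathcal E<9$.

*Case 2: $\beta>2r_0$.* Define
$$
S(y)=\max\Big\{S_0(y),\frac\beta{|u(y)|_{\mathcal A}}\Big\},
\qquad
\mathcal G_x=\{y:S(y)\,\ell_{u(y)}(x)\le r_0\}.
$$
We claim that $\mu_\chi(\mathcal G_x)\le16e^{-\mathcal E}$ for every action $x$.

Let the ghost policy always play $x$. Fix $y\in\mathcal G_x$ and $\theta'$ with $|\theta'|_{\mathcal A}\le\beta$, and abbreviate $S=S(y)$ and $u=u(y)$. Then $S\langle u,x\rangle\ge\beta-r_0\ge\beta/2$. It follows that
$$
|\langle\theta',x\rangle|\le2S\langle u,x\rangle,\qquad\ell_u(x)\le\langle u,x\rangle.
$$
Since $\|u\|_{G_t}=\sqrt t\,\langle u,x\rangle$, Lemma B.1 bounds the index loss after $t\ge1$ observations by $5r_0+6\sqrt{L/t}+2/T$. The average is thus at most $r$ with probability at least $1/2$. Hence $e^{-\mathcal E}\ge\mu_\chi(\mathcal G_x)\cdot\frac18\cdot\frac12$, which proves the claim.

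Run the policy of Lemma 4.3, replacing an action output $\hat x$ by $\mathcal G_{\hat x}$. By the claim and (8), its output always has mass at most $16e^{-\mathcal E}$.

With probability at least $7/8-1/T$, we have $\|\theta\|\ge S(Y)$. On that event, $\ell_\theta(\hat x)\le r_0$ implies $Y\in\mathcal G_{\hat x}$. The output therefore contains $Y$ with probability at least $3/4$. Data processing gives
$$
\mathcal C\ge\tfrac34(\mathcal E-\log16)-\log2.
$$
Since $\mathcal E$ is finite by (8), condition (1) yields $\mathcal E\le3\log16<9$.

*Bounded capacity gives small Bayes regret.* In both cases, (1) now gives $\mathcal C<5$. We finish with the information-ratio argument of Russo and Van Roy (2016).

Condition on the current history. Put $X=Px^\star(Y)$ and $h=\mathbb E[\theta\mid Y]-\mathbb E\theta$, and play an independent copy $\tilde X$ of $X$. The expected loss is at most $\mathbb E\langle h,X\rangle+1/T$.

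Given the action, the observation is sub-Gaussian about its mean with variance proxy two. The information gained about $Y$ is therefore at least $\frac14\mathbb E\langle h,\tilde X\rangle^2$. With $M=\mathbb E[X\otimes X]$ and its pseudoinverse $M^+$, Cauchy–Schwarz gives
$$
\big(\mathbb E\langle h,X\rangle\big)^2\le\mathbb E\|h\|_M^2\;\mathbb E\|X\|_{M^+}^2\le d\,\mathbb E\langle h,\tilde X\rangle^2.
$$
Summing over rounds and using the chain rule bounds the Bayes regret by $2\sqrt{dT\mathcal C}+1<Tr_0$. This contradicts the lower bound $Tr/2$ implied by admissibility. ∎

### B.5 Proof of Theorem 4.1

Proposition 4.2 gives the minimax rate, and Proposition 4.4 gives $\mathsf F_T\le11Tr_0$. By the choice of $m$,
$$
\frac{(Tr_0)^2}{L^6}\asymp\Delta T^{3/2}\sqrt J+\frac{\Delta^3T^2}J.
$$
The three ranges give the following orders.

| Range | Order of $J$ | Order of $(Tr_0)^2/L^6$ |
|---|---|---|
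| $1/4\le\alpha<1/2$ | $1$ | $\Delta T^{3/2}$ |
| $1/7\le\alpha\le1/4$ | $\Delta^{4/3}T^{1/3}$ | $(\Delta T)^{5/3}$ |
| $0<\alpha\le1/7$ | $1/\Delta$ | $\Delta^4T^2$ |

In each row, the last entry equals $T^{2\phi(\alpha)}$.

For $\alpha\ge1/7$, Theorem 3.1 and Proposition 4.2 give $F=\widetilde\Omega(T^{\phi(\alpha)})$. Since $\phi(\alpha)>1/2$, we have $F=\mathsf F_T^{\rm mod}$ at these horizons. ∎

## Statement on mathematical provenance

The certificate, the hub–cloud viewpoint, and the gluing of separated horizons come from Xu (2026). Lemma 3.2 adapts the construction of Ma and Scarlett (2026); what it adds is the verification of admissibility. Regret-weighted designs and gap-normalized Gaussian widths appear in Wagenmaker et al. (2021).

The separation draws on the costly informative actions of Hao et al. (2020) and the blockwise norm tests of Maiti et al. (2026). The version space is a form of the halving algorithm (Littlestone, 1988). The truncated likelihood ratio in Appendix B.2 follows the channel-resolvability idea of Han and Verdú (1993).

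To our knowledge, Proposition 3.3, the $6/5$ bound, and the separation over all priors are new.

## References

Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.

N. Brukhim, A. Pacchiano, M. Dudík, and R. Schapire. On the hardness of bandit learning. arXiv:2506.14746, 2025.

F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. *NeurIPS*, 2024.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 1993.

B. Hao, T. Lattimore, and M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.

T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

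N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Transactions on Information Theory*, 2023.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 2016.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

A. Wagenmaker, J. Katz-Samuels, and K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

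J. Whitehouse, Z. S. Wu, and A. Ramdas. On the sublinear regret of GP-UCB. *NeurIPS*, 2023.

Y. Xu. Bellman-sufficient information complexity. arXiv:2606.11171, 2026.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.
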